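# The Cost of Inactive Constraints: Optimal Penalized Stochastic Gradient Methods with Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what inactive constraints cost a method that accesses one constraint at a time. Let a $\mu$-strongly convex function be minimized under $m$ convex Lipschitz constraints whose multipliers sum to $O(\xi)$. Suppose that at most $k$ constraints are active and that the others have slack at least $\varsigma$. For every $\epsilon\le\varsigma$, the worst-case cost of locating the solution to within $\epsilon$ is that of a problem with only $k$ constraints, plus $1+\min\{k,(\xi/\mu\varsigma)^{1/3}\}$ passes over all of them. Our upper and lower bounds agree in every parameter up to logarithmic factors, and they involve neither the dimension nor a Hoffman constant. Without strong convexity, we determine the complexity for every distribution of the slacks. The main algorithm is an accelerated variance-reduced method for a multiscale penalty, with nested screening lists that are rebuilt at different rates.

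## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)=\frac1\ell\sum_{i=1}^{\ell}f_i(x)+\psi(x)\qquad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{1.1}$$

All functions are convex, the $f_i$ are smooth, and the $g_i$ are Lipschitz. The constraints are accessed one at a time through proximal queries. For a linear constraint, a query takes $O(n)$ arithmetic operations. In applications such as support vector machines and shape-constrained regression, $m$ is large and most constraints are slack at the solution. One would like to pay mainly for the active ones, without knowing in advance which they are.

Li, Grigas and Atamtürk [11] pursued this goal for linear constraints and a $\mu$-strongly convex objective. They combined a softplus penalty, accelerated variance reduction, and safe screening in the spirit of [8]. Their bound separates the cost of the $k$ active constraints from an overhead that depends on the least positive slack $\varsigma$, and it contains no Hoffman constant. A later paper [12] studies the same penalty for nonlinear constraints. The bound in [11] relies on a distance estimate that fails in general (Example 2.2), so it does not settle how large the overhead is.

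The best worst-case bounds we know of come from minimizing a maximum of convex functions. Carmon, Jambulapati, Jin and Sidford [3] obtain the optimal rate $\tilde O(m(D/\epsilon)^{2/3}+\sqrt m\,D/\epsilon)$ for weakly smooth functions, where $D$ is the initial distance. Their method applies to our model after Moreau smoothing. Other smoothness classes are treated in [2, 4]. None of these rates improves when constraints are slack. With $\xi$ bounding the sum of the multipliers, write

$$K=\frac{\xi}{\mu\varsigma},\qquad R=\frac{\xi}{\mu\epsilon}.$$

One can restart the method of [3] and screen once the error falls below $\varsigma$. This gives an overhead of $\tilde O(m+mK^{2/3}+\sqrt m\,K)$.

Adaptive sampling of constraints goes back to Clarkson [6], whose bounds depend on the dimension. Cotter, Gupta and Pfeifer [7] use it within unaccelerated stochastic gradient descent. Müller et al. [13] report large empirical gains from it and defer the convergence analysis.

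**Contributions.** First, we determine the complexity of screening. For $\epsilon\le\varsigma$, the number of queries needed to reach distance $\epsilon$ from the solution is

$$\tilde\Theta\big(m+m\min\{k,K^{1/3}\}+kR^{2/3}+\sqrt k\,R\big)$$

(Theorem 6.1). The last two terms are the cost of the active constraints alone.

Second, we allow arbitrary slacks $\sigma_1,\dots,\sigma_m$. For convex objectives, the query complexity is

$$\tilde\Theta\big(\mathcal N(D,\epsilon)\big),\qquad \mathcal N(D,\epsilon):=m+\sum_{i=1}^m\Big(\frac{D}{\sigma_i+\epsilon}\Big)^{2/3}+\Big(\sum_{i=1}^m\frac{D^2}{(\sigma_i+\epsilon)^2}\Big)^{1/2}, \tag{1.2}$$

for every slack profile (Theorems 3.1 and 5.1). The rate of [3] is the case in which all slacks vanish.

Third, for strongly convex objectives and arbitrary slacks, we show that the role of the last term of (1.2) is played by

$$H:=\Big(\sum_{i=1}^m\kappa_i\Big)^{1/2},\qquad \kappa_i:=\frac{\xi}{\mu(\sigma_i+\mu\epsilon^2/\xi)}. \tag{1.3}$$

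We give methods that use $\tilde O(m+\sum_i\kappa_i^{1/3}+H)$ and $\tilde O(km+\sqrt k\,H)$ queries. We also prove that $\tilde\Omega(H)$ queries are necessary even when only two constraints are active.

The upper bounds cover linear constraints, for which they count vector operations. The lower bounds use nonlinear constraints, as they must, since one query reveals a linear constraint completely.

**Organization.** Section 2 constructs the penalty. Section 3 analyzes the main method, and Section 4 gives a second method for small $k$. Section 5 proves the lower bounds. Section 6 derives the complexity of screening, and Section 7 states what remains open.

## 2. Multiscale Penalty Reformulation and Key Properties

Norms are Euclidean unless marked otherwise, and $u_+=\max\{u,0\}$.

**Assumption 2.1.**

1. Each $f_i$ is convex and $L$-smooth, and $\psi$ is proper, closed and convex.
2. Each $g_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and $m\ge2$.
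3. Problem (1.1) has a solution $x^*$ with value $F^*$, and we know $x_0$ and $D$ with $\|x_0-x^*\|\le D$.
4. Some $\lambda\ge0$ satisfies $F+\sum_i\lambda_ig_i\ge F^*$ on $\mathbb R^n$, and we know $\xi>0$ with $\xi\ge2\|\lambda\|_1$.

A *query* specifies an index $i$, a point $x$ and a convex nondecreasing function $\omega:\mathbb R\to\mathbb R$. It returns

$$p=\arg\min_y\big\{\omega(g_i(y))+\tfrac12\|y-x\|^2\big\}\quad\text{and}\quad g_i(p).$$

Our methods use only $\omega(u)=tu$ with $t\ge0$, and $\omega(u)=u_+^2/2$. An *incremental step* is a query, an evaluation of one $f_i$ and its gradient, or an evaluation of $\psi$ or its proximal map. *Query complexity* counts only queries and treats $F$ as known. For that purpose one may take $\psi=F$, $\ell=1$ and $L=0$.

A *slack profile* is a sequence $0=\sigma_1=\sigma_2\le\dots\le\sigma_m$, and $k\ge2$ is its number of zeros. An instance has this profile if $g_i(x^*)\le-\sigma_i$ for all $i$, after a relabeling that is unknown to the algorithm. Every instance has a profile, obtained by rounding its two smallest slacks down to zero.

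The notation $\tilde O$ hides polylogarithmic factors in the parameters other than $n$. "With high probability" allows any prescribed failure probability, which enters only through these factors.

We measure accuracy by the exact penalty $V(x)=F(x)+\xi\max_ig_i(x)_+$. Assumption 2.1 gives $V(x)-F^*\ge\frac\xi2\max_ig_i(x)_+$. Thus $V(x)\le F^*+\xi\epsilon$ implies both $F(x)\le F^*+\xi\epsilon$ and $\max_ig_i(x)\le2\epsilon$. If $F$ is $\mu$-strongly convex, then

$$V(x)-F^*\ge\tfrac\mu2\|x-x^*\|^2. \tag{2.1}$$

The next example explains why we do not build on the estimate of [11].

**Example 2.2.** The second claim of the main theorem in Section 2 of [11] concerns the softplus-penalized solution with smoothing parameter $\delta$. It bounds the error of this solution by $m\delta\log(\xi/\mu\delta)$. Take $F(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $\xi=1$, and the two constraints

$$-\sqrt\delta\,x_1\pm\sqrt{1-\delta}\,x_2\le0.$$

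Then $x^*=0$ and the multipliers vanish. By symmetry, the minimizer of $F+\sum_i\delta\log(1+e^{g_i/\delta})$ is $(u\sqrt\delta,0)$, where $u(1+e^u)=2$. Since $u>1/2$, the error exceeds $\sqrt\delta/2$. This contradicts the bound for small $\delta$.

Our penalty uses many smoothing parameters at once. After rescaling $x$ and the $g_i$ by $D$, we may assume $D=1$. This replaces $(\xi,\epsilon,\sigma_i,L)$ by $(\xi D,\epsilon/D,\sigma_i/D,LD^2)$. Fix a budget

$$B=8^J\ \ge\ 10\Big(\ell+\sqrt{\ell L/(\xi\epsilon)}+\mathcal N(1,\epsilon)\Big) \tag{2.2}$$

with $J$ an integer, and put $T=J+13$ and $C=2^{12}T$. Level $j\in\{0,\dots,J\}$ has a *scale* and a *quota*,

$$t_j=8^{-j},\qquad N_j=\min\{Bt_j^{2/3},\,B^2t_j^2\}.$$

The quotas are integers with $N_0=B$, $N_J=1$ and $4\le N_{j-1}/N_j\le64$.

We add a variable $\zeta$ that relaxes all constraints, and write

$$z=(x,\zeta),\qquad G_i(z)=g_i(x)-\zeta,\qquad z^*=(x^*,\epsilon).$$

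Let $h(u)=\max_{0\le r\le1}\{ru-r^2/2\}$ be the one-sided Huber function, used as a penalty in [14]. Let $g_i^t(x)=\min_y\{g_i(y)+\|y-x\|^2/(2t)\}$ be the Moreau envelope of $g_i$. Define

$$\phi_{ij}(z)=h\Big(3+\frac{g_i^{t_j}(x)-\zeta}{t_j}\Big),\qquad \Phi_j(z)=\frac1{N_j}\max_{|I|\le CN_j}\sum_{i\in I}\phi_{ij}(z),\qquad \Phi=\sum_{j=0}^J\Phi_j.$$

Roughly, $\Phi_j$ counts the constraints with slack below $t_j$, in units of the quota. One query gives the value and the gradient of $\phi_{ij}$.

**Proposition 2.3.** The function $\phi_{ij}$ is nonnegative, convex, $(\sqrt2/t_j)$-Lipschitz and $(3/t_j^2)$-smooth. It vanishes where $G_i\le-3t_j$, is at most $5/2$ where $G_i\le0$, and satisfies $\phi_{ij}\ge2+G_i/t_j$. The function $\Phi_j$ is convex and $(\sqrt2C/t_j)$-Lipschitz.

The proof is in Appendix A. For $E\ge\xi\epsilon$, the penalty reformulation is to minimize

$$\mathcal E_E(z)=\frac{F(x)+\xi\zeta-F^*}{E}+\Phi(z)\qquad\text{over }\zeta\ge0.$$

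The additive constant $F^*/E$ plays no role in the algorithm.

**Lemma 2.4.** We have $\Phi(z^*)\le1$ and $\mathcal E_E(z^*)\le2$. For every $z$ with $\zeta\ge0$,

$$\mathcal E_E(z)\ge\tfrac12\Phi(z),\qquad V(x)-F^*\le E\,\mathcal E_E(z).$$

*Proof.* The term $\phi_{ij}(z^*)$ is at most $5/2$, and it vanishes unless $3t_j>\sigma_i+\epsilon$. Use $1/N_j\le(Bt_j^{2/3})^{-1}+(Bt_j)^{-2}$ and sum the two geometric series in $j$. This gives

$$\Phi(z^*)\le\frac7B\sum_i(\sigma_i+\epsilon)^{-2/3}+\frac{23}{B^2}\sum_i(\sigma_i+\epsilon)^{-2}\le1.$$

The other term of $\mathcal E_E(z^*)$ is $\xi\epsilon/E\le1$.

Now let $\gamma=\max_iG_i(z)_+$. Since $\sigma_1=0$, we have $B\ge1/\epsilon$. Hence $\Phi(z)\ge\Phi_J(z)\ge B\gamma\ge\xi\gamma/E$. Also $\max_ig_i(x)_+\le\zeta+\gamma$, so

$$F(x)+\xi\zeta-F^*\ge-\xi\gamma/2,\qquad V(x)\le F(x)+\xi\zeta+\xi\gamma.$$

Both inequalities of the lemma follow. ∎

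## 3. Nested Screening Method and Complexity Analysis

**Theorem 3.1.** Let Assumption 2.1 hold and let the instance have profile $\sigma$. A randomized method finds, with high probability, a point $x$ with $V(x)\le F^*+\xi\epsilon$ in

$$\tilde O\Big(\ell+\sqrt{\frac{\ell LD^2}{\xi\epsilon}}+\mathcal N(D,\epsilon)\Big)$$

incremental steps and vector operations.

The method keeps a list of nearly active constraints for each level. Long lists must be scanned rarely, while short ones can be scanned often. We therefore need a variance-reduced step whose parts take snapshots at different times. We adapt the step of Zhou, Shang and Cheng [17], which simplifies Katyusha [1]. Evaluating different terms at different rates is the idea of gradient sliding [10].

Let $\mathcal E=\chi+\sum_{b=1}^d\Theta_b$, where $\chi$ is proper, closed and convex, and the *blocks* $\Theta_b$ are finite convex functions. Fix $M\ge1$ and put $\eta=1/(4dM)$. Each block has a weight $\alpha_b\in(0,\frac12]$ such that its *lifetime* $\alpha_b/(2\eta)$ is an integer.

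We maintain a point $v$ and a running average $z\in\operatorname{dom}\chi$. Block $b$ stores a *snapshot* $\bar z_b$, which is renewed by setting it to the current $z$. Put $y_b=(1-\alpha_b)\bar z_b+\alpha_bv$.

The block is *ready* if its snapshot has been used in fewer steps than its lifetime, and it has a *model* $\tilde\Theta_b=\sum_{i\in I_b}\varphi_i$ with the following properties. Each $\varphi_i$ is convex and $M/(\alpha_b|I_b|)$-smooth. We have $\tilde\Theta_b\le\Theta_b$, with equality at $\bar z_b$. Finally, for all $y$,

$$\Theta_b(y)\le\tilde\Theta_b(y_b)+\langle\nabla\tilde\Theta_b(y_b),y-y_b\rangle+\frac M{\alpha_b}\|y-y_b\|^2. \tag{3.1}$$

When all blocks are ready, a *gradient step* draws $i_b\in I_b$ uniformly and independently for each block, skipping empty models, and sets

$$\begin{aligned}\hat\nabla&=\sum_b\Big[\nabla\tilde\Theta_b(\bar z_b)+|I_b|\big(\nabla\varphi_{i_b}(y_b)-\nabla\varphi_{i_b}(\bar z_b)\big)\Big],\\ v^+&=\operatorname{prox}_{\eta\chi}(v-\eta\hat\nabla),\qquad z^+=(1-\eta)z+\eta v^+.\end{aligned}$$

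The vector $\nabla\tilde\Theta_b(\bar z_b)$ is computed once per snapshot. Between gradient steps, we may renew snapshots and change $v$ arbitrarily.

**Lemma 3.2.** There is a scalar $U$, initially $\mathcal E(z)$ and changed only by gradient steps, such that $U\ge\mathcal E(z)$ at all times. For every fixed $u\in\operatorname{dom}\chi$, each gradient step satisfies, conditionally on the past,

$$\mathbb E\big[U^++\tfrac12\|v^+-u\|^2\big]\le(1-\eta)U+\tfrac12\|v-u\|^2+\eta\,\mathcal E(u).$$

*Proof.* For each step define

$$W_b=\frac{\Theta_b\big((1-\alpha_b)\bar z_b+\alpha_bv^+\big)-(1-\alpha_b)\Theta_b(\bar z_b)}{\alpha_b}.$$

Start from $U_b=\Theta_b(z)$ and $U_\chi=\chi(z)$, and update

$$U_b^+=(1-\eta)U_b+\eta W_b,\qquad U_\chi^+=(1-\eta)U_\chi+\eta\chi(v^+).$$

Put $U=U_\chi+\sum_bU_b$. Convexity gives $U_\chi\ge\chi(z)$.

Suppose that $U_b\ge\Theta_b(z)$ when a snapshot is taken, and that the next $s$ steps produce $v_1^+,\dots,v_s^+$. Let $\pi_\tau=\eta(1-\eta)^{s-\tau}$. Then

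$$z=\bar z_b+\sum_\tau\pi_\tau(v_\tau^+-\bar z_b),\qquad \sum_\tau\pi_\tau\le\eta s\le\alpha_b/2. \tag{3.2}$$

So $z$ is a convex combination of $\bar z_b$ and the points $(1-\alpha_b)\bar z_b+\alpha_bv^+_\tau$, the latter with weights $\pi_\tau/\alpha_b$. Hence

$$\Theta_b(z)\le(1-\eta)^s\Theta_b(\bar z_b)+\sum_\tau\pi_\tau W_{b,\tau}\le U_b.$$

Induction over snapshots proves $U\ge\mathcal E(z)$.

For the second claim, put $\nabla_b=\nabla\tilde\Theta_b(y_b)$ and

$$\mathcal D_b=\tilde\Theta_b(\bar z_b)-\tilde\Theta_b(y_b)-\langle\nabla_b,\bar z_b-y_b\rangle\ge0.$$

By (3.1), the identity $(1-\alpha_b)(y_b-\bar z_b)=\alpha_b(v-y_b)$, and convexity,

$$\begin{aligned}W_b&\le\tilde\Theta_b(y_b)+\langle\nabla_b,v^+-y_b\rangle-\frac{1-\alpha_b}{\alpha_b}\mathcal D_b+M\|v^+-v\|^2\\&\le\Theta_b(u)+\langle\nabla_b,v^+-u\rangle-\frac{\mathcal D_b}{2\alpha_b}+M\|v^+-v\|^2.\end{aligned}$$

The error $e=\sum_b\nabla_b-\hat\nabla$ has mean zero. For a convex $L'$-smooth function, the squared difference of two gradients is at most $2L'$ times the Bregman divergence. With independence, this gives $\mathbb E\|e\|^2\le2M\sum_b\mathcal D_b/\alpha_b$.

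The proximal step satisfies

$$\eta\big(\chi(v^+)-\chi(u)+\langle\hat\nabla,v^+-u\rangle\big)\le\tfrac12\|v-u\|^2-\tfrac12\|v^+-u\|^2-\tfrac12\|v^+-v\|^2.$$

Moreover,

$$\eta\langle e,v^+-u\rangle\le\eta\langle e,v-u\rangle+\eta^2\|e\|^2+\tfrac14\|v^+-v\|^2.$$

Add these two inequalities to $\eta$ times the bounds on the $W_b$, and take expectations. The terms in $\|v^+-v\|^2$ cancel because $\eta dM=1/4$. The terms in $\mathcal D_b$ are nonpositive because $2\eta M\le1/2$. What remains is the claim. ∎

We apply this to $\mathcal E=\mathcal E_E$, with $d=J+2$ and $M=2CB$. The blocks are the $\Phi_j$, with $\alpha_j=N_j/(2B)$, and $\sum_if_i/(\ell E)$, with weight $\ell/(2B)$. The rest of $\mathcal E_E$, including the condition $\zeta\ge0$, forms $\chi$.

The objective block is its own model, which is admissible by (2.2). Its snapshot is taken at the start and renewed whenever its lifetime ends.

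Level $j$ also has a center $c_j$ and a radius $\rho_j=t_j/\alpha_j$. Its list is rebuilt after sufficient motion, as for neighbor lists [15] and the nested reference points of [4]. Rule 1 below makes each such motion reduce a potential.

**Algorithm 1 (nested screening).** The input is $z$ and $E$. Set $v=c_0=\dots=c_J=(x_0,\epsilon)$ and $I_{-1}=\{1,\dots,m\}$, and mark all levels *stale*. Repeatedly apply the first applicable rule, until $T/\eta$ gradient steps have been made.

1. **Recenter.** If $\|v-c_j\|>\rho_j$ for some $j$, take the least such $j$. Replace both $v$ and $c_j$ by their midpoint, and mark levels $j,\dots,J$ stale.

2. **Screen.** If some level is stale, take the least such $j$. Set $\bar z_j=z$, $\bar y_j=(1-\alpha_j)z+\alpha_jv$ and
$$I_j=\big\{i\in I_{j-1}:\ \max\{G_i(\bar z_j),G_i(\bar y_j)\}>-8t_j\big\}.$$
If $|I_j|\le CN_j$, mark level $j$ *fresh*, with model $N_j^{-1}\sum_{i\in I_j}\phi_{ij}$. Otherwise leave it stale and *push*:
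$$v\leftarrow v-\frac{t_j^2}{\alpha_j|I_j|}\sum_{i\in I_j}\nabla\phi_{i,j-1}(\bar y_j).$$

3. **Step.** Make a gradient step. If the lifetime of level $j$ has now ended, mark levels $j,\dots,J$ stale.

The output is the mean of the values of $z$ just before the gradient steps.

No push occurs at level 0, because $m\le N_0$. The next lemma shows that the screening is safe.

**Lemma 3.3.** Suppose that rule 2 or rule 3 is about to be applied and that level $j$ is fresh. Let $Z_j$ be the convex hull of $\bar z_j$ and the ball of radius $3t_j$ about $\bar y_j$. Then:

1. $Z_j$ contains the ball of radius $t_j$ about $y_j$, and the points $(1-\theta)z+\theta v$ for $0\le\theta\le\alpha_j/2$.
2. Every $i\notin I_j$ satisfies $G_i\le-3t_j$ on $Z_j$.
3. The block $\Phi_j$ is ready.

*Proof.* Since level $j$ last became fresh, rule 1 has not been applied with an index at most $j$. So $c_j$ has not moved, and every value of $v$ in this period has been within $\rho_j$ of $c_j$. For every $u$ in that ball, the point $(1-\alpha_j)\bar z_j+\alpha_ju$ is within $2t_j$ of $\bar y_j$. Taking $u=v$ gives the first containment. By (3.2), the point $(1-\theta)z+\theta v$ equals $(1-\theta')\bar z_j+\theta'u$ for such a $u$ and some $\theta'\le\alpha_j/2+\theta\le\alpha_j$. This proves claim 1.

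We prove claim 2 by induction on $j$. Consider the moment at which $I_j$ was computed. If $i\in I_{j-1}\setminus I_j$, then $G_i\le-8t_j$ at both $\bar z_j$ and $\bar y_j$. If $i\notin I_{j-1}$, then $j\ge1$ and level $j-1$ was fresh. Both points lay in $Z_{j-1}$ by claim 1, since $\alpha_j\le\alpha_{j-1}/2$. So $G_i\le-24t_j$ at both. In either case claim 2 follows, because $G_i$ is convex and $\sqrt2$-Lipschitz and $3\sqrt2<5$.

For claim 3, note that $|I_j|\le CN_j$. Thus the model is at most $\Phi_j$, and by claim 2 it equals $\Phi_j$ on $Z_j$. Since $N_j\le B^2t_j^2$, we have $M/\alpha_j\ge4C/t_j^2$. This gives the required smoothness of the components, and it gives (3.1) when $\|y-y_j\|\le t_j$. When $\|y-y_j\|>t_j$, the Lipschitz bounds show that the linearization error is at most

$$\frac{2\sqrt2C}{t_j}\|y-y_j\|\le\frac{4C}{t_j^2}\|y-y_j\|^2.\qquad∎$$

**Proposition 3.4.** Suppose that the input satisfies $\mathcal E_E(z)\le12$. With probability at least $1/2$, Algorithm 1 ends within $O(B\log^4B)$ incremental steps and vector operations, and its output satisfies $\mathcal E_E\le6$.

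*Proof.* Let $\tau$ be the number of gradient steps made so far, and let $\Sigma$ be the sum of the values of $U$ just before those steps. Let $\nu_j$ count the recenterings and pushes at level $j$. Consider

$$Y=U+\tfrac12\|v-z^*\|^2+\tfrac12\sum_j\|c_j-z^*\|^2+\tfrac14\sum_j\rho_j^2\nu_j+\eta\Sigma+2(T-\eta\tau).$$

Every term is nonnegative. Initially $Y\le12+(J+2)/2+2T\le3T$. We show that $Y$ is a supermartingale until it first exceeds $6T$.

A gradient step does not increase $Y$ in expectation, by Lemmas 2.4, 3.2 and 3.3. A recentering lowers the distance terms by $\frac14\|v-c_j\|^2>\frac14\rho_j^2$, which pays for the increase of $\nu_j$.

Consider a push made while $Y\le6T$. Then $\Phi(z)\le2U\le12T$. Let $\bar\phi=|I_j|^{-1}\sum_{i\in I_j}\phi_{i,j-1}$. Since $CN_j<|I_j|\le CN_{j-1}$, we have $\bar\phi\le(64/C)\Phi_{j-1}$. Hence $\bar\phi\le1/4$ at $z$, at $z^*$, and therefore at $(1-\alpha_j)z+\alpha_jz^*$.

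Each $i\in I_j$ has $G_i>-t_{j-1}$, and thus $\phi_{i,j-1}\ge1$, at $z$ or at $\bar y_j$. So $\bar\phi(\bar y_j)\ge3/4$. Convexity and Proposition 2.3 now give

$$\alpha_j\langle\nabla\bar\phi(\bar y_j),v-z^*\rangle\ge\tfrac12,\qquad\|\nabla\bar\phi(\bar y_j)\|\le\frac{\sqrt2}{8t_j}.$$

The push therefore lowers $\frac12\|v-z^*\|^2$ by at least $(\frac12-\frac1{64})\rho_j^2$. This again pays for the increase of $\nu_j$.

By the maximal inequality for nonnegative supermartingales, $Y\le6T$ throughout with probability at least $1/2$. Assume this event. By convexity, the output satisfies $\mathcal E_E\le\eta\Sigma/T\le6$.

It remains to count the work. The bound $N_j\le Bt_j^{2/3}$ gives $\alpha_j^3\le t_j^2/8$, so

$$\nu_j\le24T/\rho_j^2\le3T/\alpha_j.$$

The lifetime of level $j$ ends at most $2T/\alpha_j$ times. Hence rule 2 is applied at level $j$ at most

$$1+\sum_{j'\le j}5T/\alpha_{j'}\le7T/\alpha_j$$

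times. Each application costs $O(J+|I_{j-1}|)=O(CN_j)$, for a total of $O(TCB)$ per level. The objective snapshots cost $O(TB)$. There are $T/\eta=O(JTCB)$ gradient steps and $O(TB)$ recenterings, each costing $O(J)$. Since $T$ and $C$ are $O(J)$, the total is $O(J^4B)$. ∎

*Proof of Theorem 3.1.* Take the least $B$ allowed by (2.2). Let $x'$ be the result of a proximal gradient step for $F$ from $x_0$, with step size $1/(L+\xi)$. Then

$$F(x')+\tfrac{L+\xi}2\|x'-x^*\|^2\le F^*+\tfrac{L+\xi}2.$$

Since $g_i(x')\le\|x'-x^*\|$, it follows that $V(x')-F^*\le L+\xi$.

Start from $z=(x',\,3+\max_ig_i(x')_+)$, where $\Phi$ vanishes. Let $E$ be the least number of the form $2^s\xi\epsilon$, with $s\ge0$ an integer, that is at least $L+4\xi$. Then $\mathcal E_E(z)\le1$.

Run Algorithm 1 from $z$ a logarithmic number of times, aborting runs that exceed the work bound of Proposition 3.4. Replace $z$ by the output with the least $\mathcal E_E$. With high probability $\mathcal E_E(z)\le6$, and then $\mathcal E_{E/2}(z)\le2\mathcal E_E(z)\le12$. We can therefore halve $E$ and repeat.

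After the stage with $E=\xi\epsilon$, Lemma 2.4 gives $V(x)-F^*\le6\xi\epsilon$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. ∎

**Remark 3.5.** The profile enters only through $B$. If it is unknown, try successive powers of 8 above $\ell+m$, and keep the output with the least $V$. The retained point is accurate after the number of steps in Theorem 3.1, although this gives no stopping test.

**Corollary 3.6.** If $F$ is also $\mu$-strongly convex, a point within distance $\epsilon$ of $x^*$ can be found with high probability in

$$\tilde O\Big(\ell+\sqrt{\ell L/\mu}+m+\sum_i\kappa_i^{1/3}+H\Big)$$

incremental steps.

*Proof.* Given a distance bound $D>\epsilon$, apply Theorem 3.1 with accuracy $\epsilon'=\mu D^2/(8\xi)$. By (2.1), this halves the distance bound, and we repeat. In every such call $LD^2/(\xi\epsilon')=8L/\mu$, and

$$\frac{D^2}{(\sigma_i+\epsilon')^2}\le\frac{8\xi}{\mu(\sigma_i+\epsilon')}\le64\kappa_i.\qquad∎$$

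## 4. Reweighted Penalty Method for Few Active Constraints

Algorithm 1 controls the violation of every constraint along its path. Under strong convexity, it is enough to control those that are active at $x^*$. This saves passes when $k$ is small.

**Theorem 4.1.** Let Assumption 2.1 hold, let $F$ be $\mu$-strongly convex, and let the instance have a profile with $k$ zeros. A method that knows $k$, but not the rest of the profile, finds a point within distance $\epsilon$ of $x^*$ with high probability in

$$\tilde O\Big(k(\ell+m)+\sqrt k\,\big(\sqrt{\ell L/\mu}+H\big)\Big)$$

incremental steps.

The method raises the weights of violated constraints multiplicatively, as in [5, 6]. Its subproblems are solved by the following lemma. The rate is known for smooth finite sums [9], and Appendix A derives the composite version from Lemma 3.2.

**Lemma 4.2.** Let $P=\chi+\sum_{i=1}^N\varphi_i$ be $\beta$-strongly convex, where $\chi$ is proper, closed and convex, and each $\varphi_i$ is convex and $L_i$-smooth. Starting within distance $r$ of the minimizer, one can reach distance $\nu$ with high probability in $\tilde O(N+\sum_i\sqrt{L_i/\beta})$ evaluations of the $\nabla\varphi_i$ and of the proximal map of $\chi$. The dependence on $r/\nu$ is logarithmic.

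Let $q_i(x)$ be the distance from $(x,0)$ to the epigraph of $g_i$, so that

$$q_i(x)^2=\min_y\{\|x-y\|^2+g_i(y)_+^2\}.$$

The function $q_i$ is 1-Lipschitz and satisfies $g_i\le\sqrt2q_i$. The function $q_i^2/2$ is convex and 1-smooth, and one query gives its value and gradient. Put

$$P_w=F+\tfrac12\sum_iw_iq_i^2.$$

The multiplier $\lambda$ is supported on active constraints. Hence there is a probability vector $\pi$, with support $S$ of size at most $k$, such that

$$F(x)\ge F^*-\xi\sum_i\pi_iq_i(x)\qquad\text{for all }x. \tag{4.1}$$

Let $Q$ be the least positive multiple of $k$ with $Q/k\ge16\log_2(1+2^{16}R^2Q/k)$. Then $Q=O(k\log(2+R))$.

**Algorithm 2 (reweighted penalty).** Set $w_i=\mu$ for all $i$, and $E=\max\{\xi^2/\mu,\mu D^2\}$. Repeat the following stage.

1. Put $r=\sqrt{2E/\mu}$. Compute $x_1$ within distance $r$ of the minimizer of $P_w$. If $2r\le\epsilon$, return $x_1$.
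2. Put $\delta=E/(16\xi)$ and $\beta=Q\mu/144$. Let $\nu\le\delta/2$ be maximal subject to $\frac\beta2(1+\beta/\mu)\nu^2\le E/16$.
3. For $t=1,\dots,Q$, compute $x_{t+1}$ within distance $\nu$ of
$$\hat x_t=\arg\min_x\big\{P_w(x)+\tfrac\beta2\|x-x_t\|^2\big\}.$$
Then, for each $i$ with $q_i(x_{t+1})\ge\delta$, multiply $w_i$ by $1+\min\{1,q_i(x_{t+1})/(k\delta)\}$.
4. Halve $E$.

*Proof of Theorem 4.1.* Assume that all subproblems are solved to the stated accuracy. We show that every stage begins with

$$\min P_w\ge F^*-E. \tag{4.2}$$

Initially this follows from (4.1). Suppose that it holds at the start of a stage. It then holds throughout the stage, since weights only increase. As $P_w(x^*)=F^*$, the minimizer of each $P_w$ in the stage is within $r$ of $x^*$. In particular $\|x_1-x^*\|\le2r$, so the returned point is correct.

*A basic inequality.* Write $P_t$ and $w^t$ for the penalty and weights in round $t$. Let $\mathcal D_t(u)\ge0$ be the amount by which $\frac12\sum_iw^t_iq_i^2$ exceeds, at $u$, its linearization at $\hat x_t$. Optimality of $\hat x_t$ gives

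$$P_t(\hat x_t)+\mathcal D_t(u)+\tfrac{\beta+\mu}2\|\hat x_t-u\|^2\le P_t(u)+\tfrac\beta2\|x_t-u\|^2.$$

By the choice of $\nu$,

$$\tfrac\beta2\|x_{t+1}-u\|^2\le\tfrac{\beta+\mu}2\|\hat x_t-u\|^2+E/16.$$

Hence, whenever $\|x_1-u\|\le3r$ and $s\le Q$,

$$\sum_{t=1}^s\big[P_t(\hat x_t)-P_t(u)+\mathcal D_t(u)\big]+\tfrac\beta2\|x_{s+1}-u\|^2\le\frac{QE}8. \tag{4.3}$$

*The weights stay small.* The ball of radius $\sigma_i/\sqrt2$ about $(x^*,0)$ lies in the epigraph of $g_i$. Write $\hat q_i=q_i(\hat x_t)$. The variational inequality for the projection onto the epigraph gives

$$\big\langle\nabla(\tfrac12q_i^2)(\hat x_t),\hat x_t-x^*\big\rangle\ge\hat q_i^2+\hat q_i\sigma_i/\sqrt2.$$

Thus $\mathcal D_t(x^*)\ge\frac12\sum_iw_i^t\hat q_i(\hat q_i+\sigma_i)$. By (4.2) and (4.3), $\sum_t\mathcal D_t(x^*)\le2QE$.

If $w_i$ changes in round $t$, then $\hat q_i\ge q_i(x_{t+1})/2\ge\delta/2$. Therefore

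$$(w_i^{t+1}-w_i^t)(\sigma_i+\delta)\le\frac{4w_i^t\hat q_i(\hat q_i+\sigma_i)}{k\delta}.$$

So the increments $\Delta w_i$ over the whole stage satisfy

$$\sum_i\Delta w_i(\sigma_i+\delta)\le256\,\xi Q/k. \tag{4.4}$$

The values of $\delta$ halve from stage to stage and exceed $\mu\epsilon^2/(128\xi)$. Summing (4.4) over the stages so far gives $w_i/\mu\le1+2^{16}R^2Q/k$.

*Most rounds are accurate.* Call round $t$ bad if $\sum_i\pi_iq_i(x_{t+1})>2\delta$, and consider the nondecreasing quantity

$$\Psi=\sum_{i\in S}(\pi_i+1/k)\log_2(w_i/\mu).$$

A bad round raises $\Psi$ by at least $1/k$. This is clear if some weight in $S$ doubles. Otherwise, use $\log_2(1+y)\ge y$ on $[0,1]$, together with the fact that the indices with $q_i(x_{t+1})\ge\delta$ contribute more than $\delta$ to the sum. Since $0\le\Psi\le2\log_2(1+2^{16}R^2Q/k)$, at most $Q/8$ rounds are bad.

In every other round, (4.1) gives $P_t(\hat x_t)\ge F^*-\frac52\xi\delta=F^*-\frac5{32}E$. In bad rounds we use (4.2). Now apply (4.3) with $s=Q$ and with $u$ the minimizer for the final weights $w$. Since $P_t\le P_w$,

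$$\min P_w\ge F^*-\tfrac5{32}E-\tfrac18E-\tfrac18E\ge F^*-\tfrac12E.$$

This is (4.2) for the next stage.

*Cost.* Summing (4.4) over stages gives $\sum_i(w_i-\mu)/(\mu\kappa_i)=\tilde O(1)$. By Cauchy–Schwarz, $\sum_i\sqrt{w_i/\mu}=\tilde O(m+H)$. By (4.3) with $u=x^*$, all iterates are within $O(r)$ of $x^*$, so the latest iterate is a suitable start for each subproblem.

By Lemma 4.2, step 1 costs $\tilde O(\ell+m+\sqrt{\ell L/\mu}+H)$. Each round costs

$$\tilde O\Big(\ell+m+\big(\sqrt{\ell L/\mu}+H\big)/\sqrt k\Big).$$

There are $\tilde O(k)$ rounds in all, and a union bound covers their failure probabilities. ∎

## 5. Lower Complexity Bounds

**Theorem 5.1.** Fix a profile $\sigma$ with $k$ zeros. Consider a randomized algorithm that makes at most $Q^*$ queries and succeeds with probability at least $2/3$ on every instance with this profile, in every dimension. The algorithm may know $F$, $\sigma$ and all parameters. There is an absolute constant $c>0$ for which the following hold.

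1. Let $F=0$ and $\epsilon<D/2$, and let success mean $V(x)\le F^*+\xi\epsilon$. Then $Q^*\ge c\,\mathcal N(D,\epsilon)/\log m$.

2. Let $F=\frac\mu2\|x\|^2$, $D=\xi/\mu$ and $\epsilon\le\xi/(4\mu)$, and let success mean $\|x-x^*\|\le\epsilon$. Then
$$Q^*\ge\frac c{\log m}\Big(m+\sum_i\min\{k,\kappa_i^{1/3}\}+H\Big).$$

We use two random families, both with $x_0=0$. The first adapts the chains of [3, 16]. The second hides one useful chain among many that carry no multiplier at the solution. By averaging, it suffices to treat deterministic algorithms.

In both families, finitely many *hidden coordinates* occupy distinct uniformly random positions of $\mathbb R^n$. A *chain* of length $T$ consists of the affine *links*

$$e_j(x)=x_{[j-1]}-x_{[j]}-2\theta,\qquad j=1,\dots,T,$$

where $x_{[1]},\dots,x_{[T]}$ are hidden coordinates and $x_{[0]}=A$ is a constant. Constraint $i$ owns a set $\mathcal L_i$ of links, possibly empty. For a parameter $\Delta\in(0,1]$, it is

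$$g_i(x)=\max\Big\{\frac14\Big(\sum_{e\in\mathcal L_i}e(x)_+^2\Big)^{1/2}-\Delta,\ \ \|x\|-2\Big\}. \tag{5.1}$$

In our instances the first entry is $\frac12$-Lipschitz and is at most 1 at the origin. So $g_i$ is convex and 1-Lipschitz, and it equals $\|x\|-2$ when $\|x\|>6$.

We compare the true oracle with a simulated one, in which all links start *closed*. On a query to $g_i$, the simulator opens the first closed link of a chain for as long as $g_i$ owns that link. It then answers for (5.1) with all closed links deleted. A hidden coordinate is *exposed* once it occurs in an open link. When the answer is computed, the closed chain links of $g_i$ involve only unexposed coordinates.

Given the simulated answers so far and the positions of the exposed coordinates, the unexposed ones occupy uniformly random remaining positions. A vector of norm at most 6 has at most $36/\theta^2$ entries of magnitude $\theta$ or more. So, for $n$ large enough, the following event has probability at least $0.99$:

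> $(\ast)$ Each simulated answer $p$, and the final output, either has norm greater than 6 or has all its currently unexposed coordinates smaller than $\theta$ in magnitude.

On $(\ast)$, deleting the closed chain links does not change $g_i$ near $p$. By convexity, $p$ is then also the answer for the function with those links restored.

**Lemma 5.2 (one chain).** Let $N\ge2$, $T\ge64$ and $32\Delta T\sqrt{\min\{N,T\}}\le1$. There is a random family of $N$ constraints with the following properties.

1. Some $x^\circ$ of norm 1 has $g_i(x^\circ)=-\Delta$ for all $i$.
2. At the feasible point $x^*$ of least norm, all but at most $T$ constraints have slack $\Delta$.
3. After at most $NT/36$ queries, with probability at least $0.9$, the output satisfies both $\max_ig_i(x)>\Delta$ and $\|x-x^*\|\ge1/12$.

*Proof.* Take one chain with $A=T^{-1/2}$ and $\theta=A/(4T)$. Give each link an independent, uniformly random owner. Let $x^\circ$ have all hidden coordinates equal to $A$ and all others zero. This proves claim 1. Constraints that own no link equal $-\Delta$ on the unit ball, which proves claim 2.

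If $\max_ig_i(x)\le\Delta$, Cauchy–Schwarz gives

$$\sum_je_j(x)_+\le8\Delta\sqrt{T\min\{N,T\}}\le A/4.$$

Telescoping shows that every hidden coordinate of $x$ is at least $A/4$. This applies in particular to $x^*$.

Until the chain is exhausted, each simulated query ends with one failed comparison between $i$ and the owner of the first closed link. Conditionally on the past, each link causes at least $\lfloor N/2\rfloor$ failed comparisons with probability at least $1/2$. By Hoeffding's inequality, opening $\lfloor T/2\rfloor$ links takes more than $NT/36$ queries with probability at least $1-e^{-4}$.

On this event and $(\ast)$, the true and simulated runs agree. The output either has norm greater than 6, or has at least $T/2$ hidden coordinates below $\theta\le A/8$. In both cases claim 3 holds. ∎

**Lemma 5.3 (two active constraints).** Let $P,T\ge1$ be integers with $12800\,\Delta T\sqrt P\le1$. There is a random family of $2P$ constraints with the following properties.

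1. Some $x^\circ$ of norm at most 1 has $g_i(x^\circ)=-\Delta$ for all $i$.
2. At the feasible point $x^*$ of least norm, all but two constraints have slack $\Delta$.
3. After at most $PT/10$ queries, with probability at least $0.8$, the output satisfies $\|x-x^*\|\ge1/12$.

*Proof.* Take $P$ chains on disjoint coordinates, with $A=1/(400\sqrt{PT})$ and $\theta=A/(16T)$. Each chain has its own pair of constraints, which own its odd and its even links respectively. Choose one *special* chain uniformly at random, and add one further hidden coordinate $x_\star$.

Let the vector $u$ have entry 1 at $x_\star$, entry $8A$ at each coordinate of the nonspecial chains, and zeros elsewhere. The part of $u$ outside $x_\star$ has norm at most $1/50$. Append to the special chain a terminal link

$$e_{T+1}(x)=x_{[T]}-A\big(\langle u,x\rangle+\tfrac14\big),$$

whose owner is determined by parity. The links of any one constraint have disjoint supports and gradients of norm at most $\sqrt2$. So the Lipschitz bound stated after (5.1) holds.

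For $x^\circ$, set all chain coordinates to $A$, set $x_\star=3/4$, and set the rest to zero. This proves claim 1.

Let $\tilde x$ be the point of least norm at which the first entry of (5.1) is nonpositive for both special constraints. Then $\|\tilde x\|\le1$. It lies in the span of the gradients of the special links. Hence it is $\gamma u$ plus a vector supported on the special chain, for some scalar $\gamma$. Summing the special links gives

$$A\big(\tfrac58-\langle u,\tilde x\rangle\big)\le4\Delta\sqrt{2(T+1)}\le8\Delta\sqrt T\le A/4.$$

Therefore $\gamma=\langle u,\tilde x\rangle/\|u\|^2\ge1/8$.

All coordinates of the nonspecial chains equal $8A\gamma\ge A$, so all their links are negative at $\tilde x$. Thus $\tilde x$ is feasible, it equals $x^*$, and claim 2 holds. Also $x^*_\star=\gamma\ge1/8$.

Let the simulator never open the terminal link. Its run is then independent of which chain is special, and $x_\star$ is never exposed. Each query opens at most one link, so at most $P/10$ chains have their last coordinate exposed. With probability at least $0.9$, the special chain is not among them.

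On this event and $(\ast)$, every answer $p$ of norm at most 6 satisfies

$$e_{T+1}(p)\le\theta-A\big(\tfrac14-\tfrac6{50}-\theta\big)<0.$$

So the true and simulated runs agree. The output has norm greater than 6 or has $|x_\star|<\theta$, which proves claim 3. ∎

*Proof of Theorem 5.1.* Write $\gtrsim$ for inequality up to an absolute constant. We pad every family to $m$ constraints with the constant function $-\sigma_m$.

First, $Q^*\gtrsim m$. Place the single constraint $a\pm x_1\le0$ at a random index and with a random sign, where $a=D/2$ in part 1 and $a=2\epsilon$ in part 2. No output succeeds for both signs. With $m/10$ queries, the success probability is at most $1/10+1/2$.

*Part 1.* Rescale to $D=1$. For $2\le N\le m$, apply Lemma 5.2 with $\Delta=\sigma_N+\epsilon$ and

$$T=\Big\lfloor\max\big\{(32\Delta)^{-2/3},\,(32\Delta\sqrt N)^{-1}\big\}\Big\rfloor.$$

The point $x^\circ$ is a solution with zero multipliers, and it has profile $\sigma$. So

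$$Q^*\gtrsim N(\sigma_N+\epsilon)^{-2/3}+\sqrt N\,(\sigma_N+\epsilon)^{-1}.$$

If $T<64$, this bound follows from $Q^*\gtrsim m$ instead. It holds for $N=1$ because $\sigma_1=\sigma_2$. Thus $(\sigma_N+\epsilon)^{-2/3}\lesssim Q^*/N$ and $(\sigma_N+\epsilon)^{-2}\lesssim(Q^*)^2/N$. Summing over $N$ proves part 1.

*Part 2.* Fix $2\le N\le m$, and put $\Delta=13/\sqrt{\kappa_N}$ and $r=\xi\Delta/\mu$. Then $r\Delta\ge\sigma_N$ and $r\ge13\epsilon$.

In either family, with objective $\frac12\|x\|^2$, the Slater point $x^\circ$ gives multipliers with $\|\lambda\|_1\le1/(2\Delta)$. Replace each constraint of the family by $rg_i(x/r)$, and the objective by $\frac\mu2\|x\|^2$. The multipliers now sum to at most $\xi/2$, and $\|x^*\|\le r\le D$. Slack $\Delta$ becomes $r\Delta\ge\sigma_N$, and error $1/12$ becomes $r/12>\epsilon$.

Use Lemma 5.2 with $T=\min\{k,\lfloor(32\Delta)^{-2/3}\rfloor\}$. Use Lemma 5.3 with $P=\lfloor N/2\rfloor$ and the largest admissible $T$. Both families have profile $\sigma$, so

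$$Q^*\gtrsim N\min\{k,\kappa_N^{1/3}\},\qquad Q^*\gtrsim\sqrt{N\kappa_N}.$$

When $T$ is too small for a lemma to apply, the corresponding bound again follows from $Q^*\gtrsim m$. Summing over $N$ as in part 1 completes the proof. ∎

## 6. The Complexity of Screening

We return to the parameters studied in [11]. Recall that $K=\xi/(\mu\varsigma)$ and $R=\xi/(\mu\epsilon)$.

**Theorem 6.1.** Let $2\le k\le m$, $D\ge\xi/\mu$ and $\epsilon\le\min\{\varsigma,\xi/(4\mu)\}$. Consider the $\mu$-strongly convex instances satisfying Assumption 2.1 in which all but at most $k$ constraints have slack at least $\varsigma$ at $x^*$. The randomized query complexity of finding a point within distance $\epsilon$ of $x^*$ is

$$\tilde\Theta\big(m+m\min\{k,K^{1/3}\}+kR^{2/3}+\sqrt k\,R\big).$$

*Proof.* The profile consists of $k$ zeros followed by entries equal to $\varsigma$. The zero entries have $\kappa_i=R^2$, and the others have $K/2\le\kappa_i\le K$. Also $K\le R$ and $R\ge4$.

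Theorem 5.1 gives the lower bound

$$\tilde\Omega\big(m+m\min\{k,K^{1/3}\}+k\min\{k,R^{2/3}\}+\sqrt kR\big).$$

This is the stated bound, because $kR^{2/3}\le\sqrt kR$ whenever $k\le R^{2/3}$.

If $k\ge K^{1/3}$, the upper bound follows from Corollary 3.6 and the estimate

$$H\le\sqrt{mK}+\sqrt kR\le m+2\sqrt kR.$$

If $k<K^{1/3}$, first use Theorem 4.1 to reach distance $k^{3/2}\varsigma$. This takes

$$\tilde O\big(km+\sqrt{kmK}+K/\sqrt k\big)=\tilde O(km+R)$$

queries. Then run the restarts in the proof of Corollary 3.6 from that distance. In each restart, the ratio $D/(\sigma_i+\epsilon')$ is at most $k^{3/2}$ when $\sigma_i=\varsigma$, and at most $8R$ when $\sigma_i=0$. By Theorem 3.1, each restart takes

$$\tilde O\big(mk+\sqrt m\,k^{3/2}+kR^{2/3}+\sqrt kR\big)$$

queries. Since $\sqrt m\,k^{3/2}\le mk$, the proof is complete. ∎

## 7. Conclusions

Up to logarithmic factors, we have determined the query complexity in two settings: convex problems with any slack profile, and strongly convex problems with a slack gap at every accuracy finer than that gap. In the second setting, inactive constraints cost $1+\min\{k,K^{1/3}\}$ passes, and no method can do better.

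For strongly convex problems with an arbitrary profile and accuracy, our answer is not complete. Theorem 4.1 matches the lower bound when $k$ is bounded, and it is always within a factor $\tilde O(k)$ of it. Corollary 3.6 matches the lower bound when $k\ge\kappa_i^{1/3}$ for every $i$ with $\sigma_i>0$. We do not know whether the lower bound can be attained in all remaining cases. We have not optimized constants or logarithmic factors, and we have not tested the methods numerically.

## Appendix A. Remaining Proofs

*Proof of Proposition 2.3.* The envelope $g_i^t$ is convex, 1-Lipschitz and $(1/t)$-smooth, and it satisfies $g_i-t/2\le g_i^t\le g_i$. The function $h$ is convex, and $h'$ is 1-Lipschitz with values in $[0,1]$. So $\phi_{ij}$ is convex. Its gradient is $h'(\cdot)\,(\nabla g_i^{t_j},-1)/t_j$, which has norm at most $\sqrt2/t_j$ and Lipschitz constant at most $2/t_j^2+1/t_j^2$.

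The bounds on the values follow from $h(u)=0$ for $u\le0$, $h(3)=5/2$ and $h(u)\ge u-1/2$. Finally, $\Phi_j$ is a maximum of convex $(\sqrt2C/t_j)$-Lipschitz functions. ∎

*Proof of Lemma 4.2.* Normalize so that $\beta=1$ and $\min P=0$. Put the components with $L_i\le1$ in block 0, and those with $2^{b-1}<L_i\le2^b$ in block $b\ge1$. Let

$$M=\Big\lceil\sum_i\big(1+\sqrt{2L_i}\big)\Big\rceil.$$

There are $d=O(\log(2M))$ nonempty blocks, and a block with $N_b$ members satisfies $N_b2^{b/2}\le M$. With $\alpha_b=N_b/(2M)$, each block is therefore an admissible model of itself.

Start from $v=z=x$ and make $4/\eta$ gradient steps, renewing snapshots when their lifetimes end. This costs $O(d^2M)$ evaluations. Let $u$ be the minimizer. Summing the inequality of Lemma 3.2 gives

$$\eta\sum\mathbb EU\le P(x)+\tfrac12\|x-u\|^2\le2P(x).$$

Thus the mean of the values of $z$ before the steps has expected objective value at most $P(x)/2$.

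One full proximal gradient step from the given starting point yields $P(x)\le\frac12(1+\sum_iL_i)r^2$. Logarithmically many repetitions of the procedure, followed by Markov's inequality and strong convexity, prove the lemma. ∎
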